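# The Sharp Extrapolation Range and the Asymptotically Optimal Stepsize of an Accelerated Preconditioned Primal-Dual Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the algorithm of Long, Nie, Li and Peng for minimizing $f(x)+h(Ax)+g(x)$, where $f,g$ have Lipschitz gradients, $A$ is surjective, and all three functions may be nonconvex. Their convergence theorem requires the preconditioner $M=\tau AA^\top$, an extrapolation parameter $\theta\le 1/25$, a stepsize with $\tau(L_f+L_g)\le1/5$, and bounded iterates. We treat every $M\succeq\tau AA^\top$. Let $\kappa$ be the largest eigenvalue of $(\tau AA^\top)^{-1}M$. Under the Kurdyka-Łojasiewicz property, some positive stepsize guarantees convergence of bounded iterates to a critical point of the Lagrangian if and only if $\theta<1/2$. The critical value of $\tau(L_f+L_g)$ is then $(1-2\theta)/((1-\theta)^2\kappa+O(\sqrt\kappa))$. For the stepsizes that we certify, the iterates are automatically bounded if the objective, with $h$ replaced by $h^{**}$, is level-bounded. For $\kappa=1$ we give an explicit range containing the known one, and the exact critical stepsize when $\theta$ is small and $f$ or $g$ is absent.

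*Mathematics subject classification:* 90C26, 90C30, 65K05.

*Key words:* Nonconvex composite optimization, Primal-dual algorithm, Extrapolation, Critical stepsize, Kurdyka-Łojasiewicz property.

## 1. Introduction

Consider the problem

$$\min_{x\in X} f(x)+h(Ax)+g(x),\tag{1.1}$$

where $A:X\to Y$ is a linear map between Euclidean spaces, $f$ and $g$ have Lipschitz gradients with constants $L_f$ and $L_g$, and $h:Y\to\mathbb R\cup\{+\infty\}$. No convexity is assumed. Long, Nie, Li and Peng [11] proposed for (1.1) a primal-dual method with stepsize $\tau$, dual extrapolation parameter $\theta$ and preconditioner $M$. The ratio

$$\kappa:=\lambda_{\max}\big((\tau AA^\top)^{-1}M\big)$$

will govern our results. Both small and large values of $\kappa$ occur in practice.

**Example 1.1.** In sparse regression, $A=I$. The choice $M=\tau I$ gives $\kappa=1$.

**Example 1.2.** In total variation regularization of a signal of length $q$, $A$ is the $(q-1)\times q$ difference matrix. The dual step is explicit for $M=\tau\|A\|^2I$, which is the choice implemented in [11, Section 4]. Here $\kappa=\cot^2(\pi/2q)$.

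For convex data, (1.1) can be solved by the methods of Condat [6], Vũ [16] and Yan [17]. For nonconvex data and surjective $A$, versions of ADMM were analyzed by Li and Pong [10] and by Boţ and Nguyen [5]. Recent schemes of Tao [14] and of Atenas and Solodov [1] handle other nonsmooth settings with parameters that vary along the iterations.

The closest works are [8] and [11]. Guo, Wang and Xiao [8] proved convergence for $g=0$, $\theta=0$, $M=\tau AA^\top$ and $\tau L_f<1/3$. The main result of [11], Theorem 3.2 there, admits $g\ne0$ and $\theta>0$. Its proof also uses $M=\tau AA^\top$, and the condition $e\ge0$ imposed after [11, (3.9)] implies

$$5\tau(L_f+L_g)+25\theta\le1.\tag{1.2}$$

Both papers assume surjectivity of $A$, the Kurdyka-Łojasiewicz (KL) property and bounded iterates.

We keep surjectivity and the KL property, and make three contributions.

(a) For every $M\succeq\tau AA^\top$ and every $\theta\in[0,1/2)$, bounded iterates converge if
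$$\tau(L_f+L_g)\le\frac{1-2\theta}{(1-\theta)^2\kappa+C_0\sqrt\kappa},$$
where $C_0$ is an absolute constant. For every such pair $(A,M)$, no stepsize is safe when $\theta\ge1/2$. The leading term $(1-\theta)^2\kappa$ cannot be improved.

(b) For $M=\tau AA^\top$, condition (1.2) can be replaced by $4\tau(L_f+L_g)+2\theta\le1$. The exact critical stepsize is $2/L_g$ if $f=0$ and $\theta\le12/73$. It is $(1+4\theta)/((2+2\theta)L_f)$ if $g=0$ and $\theta\le1/20$.

(c) In all these convergence ranges, boundedness of the iterates follows from level-boundedness of $f+g+h^{**}\circ A$.

As in [8, 11], the limit is a critical point of the Lagrangian, which depends on $h$ only through $h^*$. We do not compute $C_0$, and we do not cover non-surjective operators such as the two-dimensional discrete gradient.

Our proof combines subgradient inequalities between iterates at all time lags. Such combinations are the multipliers of O'Shea and Younis [13] and Zames and Falb [18], which Lessard, Recht and Packard [9] brought into optimization. The continuation argument behind (c) adapts the homotopy method of Megretski and Rantzer [12]. Oscillating orbits are a familiar way to prove sharpness; see [7]. The main new ingredient is one multiplier whose phase works for all $\theta<1/2$ and all $\kappa$.

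Section 2 collects preliminaries. Section 3 proves convergence and rates, and Section 4 gives the counterexamples.

## 2. Preliminaries

We write $\Delta x_n:=x_n-x_{n-1}$, and similarly for other sequences. The letter $C$ denotes positive constants that may change from line to line. A function is level-bounded if its sublevel sets are bounded. Put

$$F:=f+g,\quad H:=h^{**}\circ A,\quad \Phi:=F+H,\quad L(x,y):=F(x)+\langle y,Ax\rangle-h^*(y).$$

We use $\partial\Phi=\nabla F+\partial H$ and, as in [11],
$$\partial L(x,y):=\{\nabla F(x)+A^\top y\}\times(Ax-\partial h^*(y)).$$
The set of zeros of $\partial L$ is denoted by $\operatorname{crit}L$.

**Definition 2.1** ([3]). A function $\Psi\in\{\Phi,L\}$ has the KL property at $\bar w$ if there is a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'$ continuous and positive on $(0,\eta)$, such that
$$\varphi'(\Psi(w)-\Psi(\bar w))\operatorname{dist}(0,\partial\Psi(w))\ge1$$
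for all $w$ near $\bar w$ with $0<\Psi(w)-\Psi(\bar w)<\eta$. It has exponent $\alpha\in[0,1)$ if one can take $\varphi(t)=Ct^{1-\alpha}$.

If $\Psi$ is constant on a compact set and has the KL property at each of its points, a finite covering gives one $\varphi$ valid near the whole set [4, Lemma 6]. Proper lower semicontinuous semialgebraic functions have the KL property [3].

**Assumption 2.1.** The gradients of $f$ and $g$ are Lipschitz with constants $L_f,L_g\ge0$, and $L_f+L_g>0$.

**Lemma 2.1** ([15]). *If $L_f>0$, then for all $x,x'$,*
$$f(x')-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(x'),x'-x\rangle+\frac{L_f^2\|x'-x\|^2-\|\nabla f(x')-\nabla f(x)\|^2}{4L_f}.$$

This is the usual interpolation inequality for the smooth convex function $f+\frac{L_f}2\|\cdot\|^2$.

## 3. The Algorithm and Its Convergence

**Algorithm 3.1** ([11]). Choose $\tau>0$, $\theta\ge0$, a symmetric $M\succ0$, and $x_1,y_0,y_1$. For $n\ge1$, compute
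$$\begin{aligned}
x_{n+1}&=x_n-\tau\big(A^\top y_n+\nabla f(x_n)+\nabla g(x_n)\big),\\
z_n&=y_n+\theta(y_n-y_{n-1}),\\
y_{n+1}&=\arg\min_y\Big\{h^*(y)-\big\langle y,A\big(2x_{n+1}-x_n+\tau\nabla g(x_n)-\tau\nabla g(x_{n+1})\big)\big\rangle+\tfrac12\|y-z_n\|_M^2\Big\}.
\end{aligned}$$

In [11], $y_0=y_1$. Our convergence results hold for any initial point, and our counterexamples satisfy $y_0=y_1$. Throughout,
$$a:=\tau L_f,\quad b:=\tau L_g,\quad \ell:=a+b,\quad \varepsilon:=1-2\theta.$$

**Assumption 3.1.** (i) $A$ is surjective and $M\succeq\tau AA^\top$. (ii) $h^*$ is proper.

**Assumption 3.2.** $0\le\theta<1/2$, and one of the following holds:

- (P1) $\ell\le\varepsilon/((1-\theta)^2\kappa+C_0\sqrt\kappa)$, where $C_0\ge1$ is the absolute constant of Lemma 3.5.
- (P2) $\kappa=1$ and $\ell\le\varepsilon/4$.
- (P3) $\kappa=1$, $L_f=0$, $\theta\le12/73$ and $\ell<2$.
- (P4) $\kappa=1$, $L_g=0$, $\theta\le1/20$ and $\ell<(1+4\theta)/(2+2\theta)$.

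In each case $\ell<2$.

We first rewrite the algorithm in $X$. Let $A^\dagger=A^\top(AA^\top)^{-1}$ and
$$B:=\tau^{-1}A^\dagger M(A^\dagger)^\top+I-A^\dagger A.$$
Then $M=\tau ABA^\top$ and $I\preceq B\preceq\kappa I$. Set
$$u_n:=\tau A^\top y_n,\qquad \xi_n:=\tau\nabla f(x_n),\qquad \gamma_n:=\tau\nabla g(x_n).$$
The optimality condition for $y_n$, $n\ge2$, reads $Ap_n\in\partial h^*(y_n)$, where
$$p_n:=2x_n-x_{n-1}-\Delta\gamma_n-B(\Delta u_n-\theta\Delta u_{n-1}).$$
Hence the following relations hold with $s_n=1$:

$$\begin{aligned}
&x_{n+1}=x_n-u_n-\xi_n-\gamma_n,\qquad u_n\in\tau\partial H(p_n),\\
&p_n=x_{n+1}+s_n\big[\Delta\xi_n+(I-B)\Delta u_n+\theta B\Delta u_{n-1}\big].
\end{aligned}\tag{3.1}$$

A *trajectory* is any sequence satisfying (3.1) from some index on, with $s_n\in[0,1]$. For $s_n=0$ this is the proximal gradient method for $\Phi$.

Along a trajectory, $\Delta\xi_n$, $\Delta\gamma_n$, $\Delta u_n$, $d_n:=p_n-x_n$ and $\Delta p_n$ are bounded by $C\sum_{|j|\le3}\|\Delta x_{n+j}\|$. Define
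$$\Lambda_n:=\tau F(x_n)+\tau H(p_n)-\langle u_n,d_n\rangle.$$
For Algorithm 3.1, $\Lambda_n=\tau L(x_n,y_n)$. Since $u_n+\tau\nabla F(x_n)=-\Delta x_{n+1}$, we have

$$|\Lambda_n-\tau\Phi(p_n)|\le\|\Delta x_{n+1}\|\|d_n\|+\tfrac\ell2\|d_n\|^2,\qquad
\tau\operatorname{dist}(0,\partial\Phi(p_n))\le\|\Delta x_{n+1}\|+\ell\|d_n\|.\tag{3.2}$$

Next we introduce the inequality on which the analysis rests. For $\omega\in\mathbb R$ write $z=e^{i\omega}$, $c=\cos\omega$ and $v=1-c$. A *multiplier* is a function
$$\Pi(\omega)=\frac1v\sum_{k\ne0}\mu_k(1-\bar z^k),\qquad \mu_k\ge0,\quad\sum_k k\mu_k=0,\quad\sum_k k^2\mu_k<\infty.$$
Equivalently, $\Pi=2\sum\mu_kq_k$, where $q_k:=(1-\bar z^k-k(1-\bar z))/(2v)$ is a trigonometric polynomial bounded by $Ck^2$. In particular $\Pi$ is continuous. Every constant $\mu\ge0$ is a multiplier.

For $x,\xi,\gamma\in\mathbb C$, $\beta\in[1,\kappa]$ and $s\in[0,1]$, put
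$$u=(1-z)x-\xi-\gamma,\qquad d=zx+s\big[\xi+(1-\beta+\theta\beta\bar z)u\big],\qquad p=x+(1-\bar z)d,$$
and

$$W_s:=-(1+c)|x|^2+\operatorname{Re}\big[\bar u(x-2\bar zd+\Pi p)\big]+\lambda_1(a^2|x|^2-|\xi|^2)+\lambda_2(b^2|x|^2-|\gamma|^2).\tag{3.3}$$

If $a=0$, we set $\xi=0$ and omit $\lambda_1$; likewise if $b=0$. A *certificate* consists of a multiplier $\Pi$ and numbers $\lambda_1\ge1/(2a)$, $\lambda_2\ge1/(2b)$, $\eta>0$ such that
$$W_0\le-\eta|x|^2\quad\text{and}\quad W_1\le-\eta|x|^2\qquad\text{for all }\omega,\beta,x,\xi,\gamma.$$
Since $W_s$ is affine in $s$, the same bound then holds for all $s\in[0,1]$.

**Lemma 3.1.** *Suppose a certificate exists. There are an integer $K\ge5$ and $C,\eta',\delta_0>0$ with the following property. Let $s\in[0,1]$, and take a trajectory with $|s_n-s|\le\delta_0$. Put $e_n:=\sum_{|j|\le K}\|\Delta x_{n+j}\|^2$. Then, for all $N>m$ with $m$ at least $K+3$ beyond the starting index,*

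$$\eta'\sum_{n=m+1}^N\|\Delta x_n\|^2\le\Lambda_m-\Lambda_N+C(e_m+e_N).\tag{3.4}$$

*Proof.* Use $\tau H(p_n)-\tau H(p_{n-1})\le\langle u_n,\Delta p_n\rangle$, Lemma 2.1 for $f$ and $g$, and the first equation of (3.1). They give

$$\begin{aligned}
2\Delta\Lambda_n\le{}&-\langle\Delta x_n+\Delta x_{n+1},\Delta x_n\rangle+\langle\Delta u_n,\Delta x_n-2d_{n-1}\rangle\\
&+\lambda_1(a^2\|\Delta x_n\|^2-\|\Delta\xi_n\|^2)+\lambda_2(b^2\|\Delta x_n\|^2-\|\Delta\gamma_n\|^2).
\end{aligned}\tag{3.5}$$

The two brackets are nonnegative, which is why $\lambda_1,\lambda_2$ may exceed $1/(2a),1/(2b)$.

Suppose first that $s_n\equiv s$ and that $(\mu_k)$ has finite support. Choose $K\ge5$ with $K\ge|k|+5$ whenever $\mu_k\ne0$. Define
$$D_n(k):=\tau H(p_{n-k})-\tau H(p_n)+\langle u_n,p_n-p_{n-k}\rangle.$$
Convexity gives $0\le D_n(k)\le\langle u_n-u_{n-k},p_n-p_{n-k}\rangle$, and direct substitution gives
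$$D_n(k+1)-D_n(k)-D_{n-1}(k)+D_{n-1}(k-1)=\langle\Delta u_n,\Delta p_{n-k}\rangle.$$

Write $\approx$ for equality up to $C(e_m+e_N)$, and let $\mathcal D(k):=\sum_{n=m+1}^ND_n(k)$. For the finitely many relevant $k$,
$$\mathcal D(k+1)-2\mathcal D(k)+\mathcal D(k-1)\approx\sum_{n=m+1}^N\langle\Delta u_n,\Delta p_{n-k}\rangle.$$

Replace $(\Delta x_n,\Delta\xi_n,\Delta\gamma_n)$ by zero outside $m<n\le N$. This changes each quadratic sum by at most $C(e_m+e_N)$. In an orthonormal eigenbasis of $B$, let $x,\xi,\gamma$ be the coordinates of the Fourier transforms of these sequences, with the forward shift corresponding to $z$. Then $u,d,p$ in (3.3) correspond to $\Delta u_n,d_n,\Delta p_n$. Let $\int$ denote the mean over $\omega$, summed over the coordinates.

We have $q_0=q_1=0$ and $q_{k+1}-2q_k+q_{k-1}=\bar z^k$. Parseval's identity therefore gives $\mathcal D(k)-k\mathcal D(1)\approx\int\operatorname{Re}[q_k\bar up]$. Since $\sum k\mu_k=0$,
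$$0\le2\sum_k\mu_k\mathcal D(k)\approx\int\operatorname{Re}[\Pi\bar up].$$
Adding this to the sum of (3.5) yields
$$2(\Lambda_N-\Lambda_m)\le\int W_s+C(e_m+e_N)\le-\eta\sum_{n=m+1}^N\|\Delta x_n\|^2+C(e_m+e_N).$$

For general $(\mu_k)$, cut off a tail and restore $\sum k\mu_k=0$ by increasing $\mu_1$ or $\mu_{-1}$. The uniform change in $\Pi$ can be made arbitrarily small. Because $\|\Delta\xi_n\|\le a\|\Delta x_n\|$ and $\|\Delta\gamma_n\|\le b\|\Delta x_n\|$, we can arrange that $\int W_s$ changes by at most $\frac\eta4\sum_{n=m+1}^N\|\Delta x_n\|^2$, for all $s$.

Finally, with this truncation fixed, replacing $s$ by $s_n$ changes the sums by at most $C\delta_0(\sum_{n=m+1}^N\|\Delta x_n\|^2+e_m+e_N)$. Taking $\delta_0$ small proves (3.4). □

The term $e_N$ in (3.4) does not by itself exclude exponential growth. The next lemma does.

**Lemma 3.2.** *Suppose a certificate exists, $\ell<2$ and $\inf\Phi>-\infty$. Then $\sum_n\|\Delta x_n\|^2<\infty$ for every trajectory with constant $s_n=s\in[0,1]$.*

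*Proof.* For $s=0$, this follows from the proximal gradient estimate
$$\tau\Phi(x_{n+1})\le\tau\Phi(x_n)-(1-\ell/2)\|\Delta x_{n+1}\|^2.$$

Assume the claim for $s$, and take a trajectory with constant parameter $s'\in(s,s+\delta_0]\cap[0,1]$. Fix an admissible $m$. For any $N_0>m+K$, keep the trajectory up to step $N_0$ and continue it with parameter $s$. This is possible: in (3.1), $p_n$ equals a known vector minus $((1-s)I+sB)u_n$, so each step is a proximal step for $H$ in a positive definite metric.

By the claim for $s$, the new trajectory satisfies $e_N\to0$. By (3.2), $\liminf\Lambda_N\ge\tau\inf\Phi$. Apply (3.4) to it and let $N\to\infty$:
$$\eta'\sum_{n=m+1}^{N_0}\|\Delta x_n\|^2\le\Lambda_m-\tau\inf\Phi+Ce_m.$$
All terms here belong to the original trajectory, and the right side is independent of $N_0$. So the claim holds for $s'$. Finitely many such steps cover $[0,1]$. □

It remains to construct certificates. We begin with the phase of the multiplier. Let
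$$T_0(\omega):=\tan\frac\omega2\cdot\frac{1-2c}{3-2c}=\frac{\sin\omega}5\Big(\frac3{1+c}-\frac4{3-2c}\Big).$$

**Lemma 3.3.** *There is a $C^\infty$ function $T(\omega)=\sum_{j\ge1}t_j\sin j\omega$ such that $\sum|t_j|<1/2$, $T=T_0$ on $[0,\pi/2]$, and $T\le T_0$ on $(\pi/2,\pi)$.*

*Proof.* Let $\chi(\omega)=\sin\omega/(1+|c|)$, and let $\chi_j$ be its sine coefficients. They vanish for even $j$. For odd $j$ we have $\chi_j=\frac4\pi\int_0^{\pi/2}\tan\frac\omega2\sin j\omega\,d\omega$, so
$$\chi_1=2-\frac4\pi,\qquad \chi_j-\chi_{j+2}=-\frac8\pi\int_0^{\pi/2}(1-c)\cos((j+1)\omega)\,d\omega=\frac{8\sin(j\pi/2)}{\pi j(j+2)}.$$
Since $\chi_j\to0$, each $\chi_j$ is the sum of an alternating series with decreasing terms. Thus $\chi_j=O(j^{-2})$, and $\chi_j$ has the sign of $\sin(j\pi/2)$. It follows that $\sum|\chi_j|=\chi(\pi/2)=1$.

Next, $\sin\omega/(3-2c)=\sum_{j\ge1}\zeta^j\sin j\omega$ with $\zeta=(3-\sqrt5)/2$. Define
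$$T_1:=\frac35\chi-\frac45\cdot\frac{\sin\omega}{3-2c}.$$
Since $\frac35\chi_1>\frac45\zeta$, the absolute sum of the sine coefficients of $T_1$ is at most
$$\frac35-\frac45\zeta+\frac45\cdot\frac{\zeta^2}{1-\zeta}<0.49.$$
Moreover, $T_1=T_0$ on $[0,\pi/2]$ and $T_1\le T_0$ on $(\pi/2,\pi)$.

To remove the corner at $\pi/2$, put $T=T_1+\phi\,(T_0-T_1)$. Here $\phi$ is a smooth even cutoff with values in $[0,1]$, equal to $1$ on $[0,\pi/2+\delta]$ and to $0$ on $[\pi/2+2\delta,\pi]$, with $|\phi'|\le2/\delta$. Then $T$ is smooth. The difference $T-T_1$ is Lipschitz uniformly in $\delta$ and is supported on a set of measure $O(\delta)$. By Parseval's identity and the Cauchy-Schwarz inequality, the absolute sum of its sine coefficients is $O(\sqrt\delta)$. A small $\delta$ gives the result. □

**Lemma 3.4.** *There is a multiplier of the form $R(\omega)(1+iT(\omega))$, with $R$ real and even, $\inf R>0$ and $1-Cv\le R\le1$.*

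*Proof.* For a real sequence $\nu=(\nu_k)_{k\ge1}$, define $S_\nu$ and $\hat\nu$ by
$$S_\nu:=\sum_k\nu_k(1-\cos k\omega),\qquad S_\nu T=\sum_k\hat\nu_k\sin k\omega.$$
Use the norm $\|\nu\|=\sum(1+\delta k)^4|\nu_k|$. The identity
$$(1-\cos k\omega)\sin j\omega=\sin j\omega-\tfrac12\sin(j+k)\omega-\tfrac12\sin(j-k)\omega$$
gives $\|\hat\nu\|\le2\sum_j(1+\delta j)^4|t_j|\cdot\|\nu\|$. By Lemma 3.3 the factor is less than one for small $\delta$.

Hence $\nu\mapsto(1,0,0,\dots)+(|\hat\nu_k|)_k$ is a contraction. Its fixed point satisfies $\nu_1\ge1$ and $\nu_k\ge|\hat\nu_k|$. The weights $\mu_{\pm k}=(\nu_k\pm\hat\nu_k)/2$ are nonnegative, and
$$\sum_k\mu_k(1-\bar z^k)=S_\nu(1+iT),\qquad\sum_kk\mu_k=(S_\nu T)'(0)=0.$$
Divide the weights by $\sum k^2\nu_k$. The bounds on $R=S_\nu/(v\sum k^2\nu_k)$ follow from $\nu_1\ge1$, $\sum k^4\nu_k<\infty$ and
$$k^2-Ck^4v\le\frac{1-\cos k\omega}{v}\le k^2.\qquad\square$$

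**Lemma 3.5.** *There is an absolute constant $C_0\ge1$ such that a certificate exists whenever $0\le\theta<1/2$ and (P1) holds.*

*Proof.* All constants in this proof are absolute. Let $q_*\ge1$ be a large constant, and set
$$q:=\max\{q_*,(1-\theta)^2\kappa\},\qquad t:=q/\varepsilon.$$
Assume for now that $t\ell\le1$. Then $\beta\le4q$ and $1/\ell\ge t\ge q$. Take
$$\Pi=tR(1+iT),\qquad\lambda_1=\frac t{2a},\qquad\lambda_2=\frac t{2b}.$$
Put $\sigma=\xi+\gamma$ and $r=|\xi|+|\gamma|$. By conjugation and continuity it suffices to treat $0<\omega<\pi$. We first estimate $W_1$.

*Step 1: the multiplier term.* For $s=1$ we have $d=x-\gamma-\beta(1-\theta\bar z)u$. Hence $p=G_\theta u+U\sigma-(1-\bar z)\gamma$, where

$$U:=\frac{2-\bar z}{1-z}=v-\frac12+i\,\frac{(1+2v)\sin\omega}{2v},\qquad G_\theta:=U-\beta(1-\bar z)(1-\theta\bar z).\tag{3.6}$$

Note that $T_0=\operatorname{Re}U/\operatorname{Im}U$. Therefore
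$$\rho:=\operatorname{Re}[(1+iT)U]=(T_0-T)\operatorname{Im}U$$
is nonnegative, and it vanishes when $v\le1$. Since $G_{1/2}=(1-\beta v)U$ and $\beta\ge1$,
$$\operatorname{Re}[(1+iT)G_{1/2}]=(1-\beta v)\rho\le0.$$

Next, $G_0=z/(1-z)-(\beta-1)(1-\bar z)$. With $\hat T:=T\cot(\omega/2)$,
$$-\operatorname{Re}[(1+iT)G_0]=\tfrac12(1+\hat T)+(\beta-1)v(1-\hat T).$$
For $\omega\le\pi/2$ this equals $2\beta v/(1+2v)$. For $\omega>\pi/2$ it is at least $\beta v/8$, because $|\hat T|<1/2$. As $G_\theta=\varepsilon G_0+2\theta G_{1/2}$, Lemma 3.4 yields

$$tR\operatorname{Re}[(1+iT)G_\theta]\le-\frac{2q\beta v}{1+Cv}.\tag{3.7}$$

For the other part of $p$, use $\bar uU\sigma=-\bar z(2-\bar z)\bar x\sigma-U|\sigma|^2$. Together with $\rho\ge0$, $|(1+iT)(2-\bar z)|\le1+Cv$ and $|u|\le\sqrt{2v}|x|+r$, this gives

$$\operatorname{Re}\big[(1+iT)\bar u(U\sigma-(1-\bar z)\gamma)\big]\le(1+Cv)|x|r+Cr^2.\tag{3.8}$$

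*Step 2: the remaining terms.* We have
$$\begin{aligned}
-(1+c)|x|^2+\operatorname{Re}[\bar u(x-2\bar zd)]
&=-(2+4cv)|x|^2+\operatorname{Re}[2\bar z\bar u\gamma-(1-2\bar z)\bar\sigma x]+2\beta(c-\theta\cos2\omega)|u|^2\\
&\le(-2+4v)|x|^2+C(|x|+r)r+2\beta(1-\theta+v)|u|^2.
\end{aligned}$$
The $\lambda$-terms in (3.3) are at most $\frac t2(\ell|x|^2-r^2/\ell)$. For $\delta\in[1/q,1/2]$, Young's inequality and $t\ell\le1$ give
$$t(1+Cv+C/q)|x|r\le(1-\delta)\frac{t}{2\ell}r^2+\Big(\frac{t\ell}2+Cv+C\delta\Big)|x|^2.$$
Also $v|x|^2=\frac12|u+\sigma|^2\le|u|^2+r^2$. Combining these estimates with (3.7) and (3.8), we obtain

$$W_1\le(-2+t\ell+C\delta)|x|^2+\Theta|u|^2+\Big(Ct-\frac{\delta t}{2\ell}\Big)r^2,\tag{3.9}$$

where
$$\Theta:=C+\beta\Big(2(1-\theta)+Cv-\frac{2qv}{1+Cv}\Big).$$

*Step 3: the term $\Theta|u|^2$.* If $q_*$ is large, $\Theta>0$ forces $v\le C/q$. In that range $\Theta\le2\beta(1-\theta)+C-2q\beta v$, because $\beta\le4q$. Hence $\Theta\le Cq$ and
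$$2v\Theta\le\frac{(2\beta(1-\theta)+C)^2}{4q\beta}\le\frac{\beta(1-\theta)^2+C}q\le1+\frac Cq.$$
Since $|u|^2\le(1+q^{-1/2})2v|x|^2+(1+q^{1/2})r^2$, we get, for either sign of $\Theta$,
$$\Theta|u|^2\le(1+Cq^{-1/2})|x|^2+Cq^{3/2}r^2.$$

Choose $\delta=C_1q^{-1/2}$, with $C_1$ so large that $\delta t/(2\ell)\ge C_1q^{1/2}t/2$ absorbs all the $r^2$ terms. A large $q_*$ ensures $\delta\le1/2$. Then (3.9) becomes

$$W_1\le(-1+t\ell+C_2q^{-1/2})|x|^2.\tag{3.10}$$

For $s=0$ we have $d=x-\sigma-u$. This is the expression of Step 1 with $(\beta,\theta,\gamma)$ replaced by $(1,0,\sigma)$. Inequality (3.7) still holds, since $t\ge q$, and $\beta(1-\theta)^2=1\le q$. Thus $W_0$ also satisfies (3.10).

Finally, take $q_*\ge16C_2^2$. We have a certificate whenever $t\ell\le1-2C_2q^{-1/2}$. This follows from (P1) for a suitable $C_0$, because
$$\frac q{1-2C_2q^{-1/2}}\le q+4C_2\sqrt q\le(1-\theta)^2\kappa+C_0\sqrt\kappa.\qquad\square$$

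**Lemma 3.6.** *Let $0\le\theta<1/2$. Under each of (P2)–(P4), a certificate exists, after enlarging $L_f$ or $L_g$ within the same condition if necessary.*

*Proof.* For $\beta=1$ and $\Pi\equiv\mu$, put $k:=\theta(\mu c-(\mu+2)\cos2\omega)$. Formula (3.3) becomes

$$\begin{aligned}
W_s={}&-(1+c)|x|^2+\operatorname{Re}[\bar u(\mu z-1)x]+s\operatorname{Re}[\bar u(\mu-(\mu+2)\bar z)\xi]+sk|u|^2\\
&+\lambda_1(a^2|x|^2-|\xi|^2)+\lambda_2(b^2|x|^2-|\gamma|^2).
\end{aligned}\tag{3.11}$$

*Case (P2).* We may assume $\ell=\varepsilon/4$. Take $\mu=2$, $\lambda_1=6/a$ and $\lambda_2=6/b$. With $r=|\xi|+|\gamma|$, the $\lambda$-terms are at most $\frac32\varepsilon|x|^2-24r^2/\varepsilon$. Hence
$$W_0\le-\tfrac12|x|^2+3|x|r-24r^2\le-\tfrac25|x|^2.$$

For $s=1$, we have $k=\theta(4+2c-8c^2)$, so $k\le33\theta/8$ and $|k|\le\theta(4+2|c|)$. Substitute $u=(1-z)x-\xi-\gamma$ into the first line of (3.11). Three kinds of terms arise.

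- The coefficient of $|x|^2$ is $-\varepsilon(4-2c)-4\theta c^2(5-4c)$.
- The terms quadratic in $(\xi,\gamma)$ are at most $\frac{33}8\theta r^2+2|\xi|^2+6|\xi||\gamma|$. This is at most $(\frac{33}8\theta+\frac94)r^2\le9r^2/(4\varepsilon)$.
- The coefficients of $\bar\xi x$ and $\bar\gamma x$ are $(1-2z)(3-2z)-2k(1-z)$ and $1-2z-2k(1-z)$.

We have $|1-2z|^2=5-4c$, $|1-z|\le\frac23|1-2z|$ and $1\le|3-2z|\le(11+5|c|)/3$. So the last two coefficients have modulus at most $Q\sqrt{5-4c}$, where $Q:=(11+5|c|+\theta(16+8|c|))/3$. Therefore
$$\begin{aligned}
W_1&\le-(5-4c)\Big(\frac\varepsilon2+4\theta c^2\Big)|x|^2+Q\sqrt{5-4c}\,|x|r-\frac{87}{4\varepsilon}r^2\\
&\le-\frac{\varepsilon(5-4c)}{87}\Big[\frac{87}2(1+8\theta c^2)-Q^2\Big]|x|^2.
\end{aligned}$$
The bracket is concave in $\theta$. It exceeds $1$ at $\theta=0$, where $Q\le16/3$. It also exceeds $1$ at $\theta=1/2$, where the Cauchy-Schwarz inequality gives $Q^2\le\frac19(361+\frac{81}4)(1+4c^2)$. This proves the claim.

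*Case (P3).* We may assume $1\le b<2$. Take $\mu=1$ and $\lambda_2=1/2$. Substituting $\gamma=(1-z)x-u$ gives
$$W_s=-(2-b^2/2)|x|^2-(1/2-sk)|u|^2.$$
Here $k=\theta(3+c-6c^2)\le73\theta/24\le1/2$, as required.

*Case (P4).* Let $a_*:=(1+4\theta)/(2+2\theta)\in[1/2,4/7]$. We may assume $a_*/3\le a<a_*$. Take $\mu=0$ and $\lambda_1=\lambda:=3/(2a_*)\in[21/8,3]$. Then
$$W_0=(-2+\lambda a^2)|x|^2+\operatorname{Re}[\bar\xi x]-\lambda|\xi|^2\le(-2+\tfrac53a_*)|x|^2.$$

For $s=1$, substitute $\xi=(1-z)x-u$ and put $w=1+c\in[0,2]$. We find
$$W_1=-\lambda(a_*^2-a^2)|x|^2-P|x|^2+\operatorname{Re}[S\bar ux]-Q|u|^2,$$
where $S=1+2\lambda-2\bar z-2\lambda z$ and
$$\begin{aligned}
P&=\lambda(4-a_*^2)-(2\lambda-1)w>0,\\
Q&=\lambda+2+2\theta-(2+8\theta)w+4\theta w^2,\\
|S|^2&=(3+4\lambda)^2-(8\lambda^2+44\lambda+4)w+16\lambda w^2.
\end{aligned}$$
Using $2+2\theta=3/(2-a_*)$ and $2\lambda a_*=3$, we obtain $4PQ-|S|^2=w\psi(w)$. Here $\psi$ is a concave polynomial of degree at most two, and
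$$\psi(0)=32\lambda-60-36a_*-8\theta(2\lambda-1)\ge84-60-\tfrac{144}7-2>0.$$
At $w=2$ we have $P\ge8/7$, $Q\ge5/8$ and $|S|=1$, so $\psi(2)>0$. Thus $4PQ\ge|S|^2$ on $[0,2]$, and $W_1\le-\lambda(a_*^2-a^2)|x|^2$. □

We now return to the sequence $\{(x_n,y_n)\}$ of Algorithm 3.1.

**Theorem 3.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold. Suppose that $\inf\Phi>-\infty$ or that $\{x_n\}$ is bounded. Then:*

*(i) The sequences $\|\Delta x_n\|$, $\|\Delta y_n\|$ and $\operatorname{dist}(0,\partial L(x_n,y_n))$ are square summable.*

*(ii) If $\Phi$ is level-bounded, then $\{x_n\}$ is bounded.*

*(iii) If $\{x_n\}$ is bounded, the cluster points of $\{(x_n,y_n)\}$ form a nonempty compact subset of $\operatorname{crit}L$. The values $L(x_n,y_n)$ and $\Phi(p_n)$ have a common limit $\bar\Phi$, and $L(\bar x,\bar y)=\Phi(\bar x)=\bar\Phi$ at every cluster point.*

*Proof.* (i) Lemmas 3.5 and 3.6 provide a certificate. If $\inf\Phi>-\infty$, Lemma 3.2 gives $\sum\|\Delta x_n\|^2<\infty$. If $\{x_n\}$ is bounded, so are $u_n$, $p_n$ and $e_n$. By convexity $H(p_n)$ is then bounded, hence so is $\Lambda_n$, and (3.4) gives the same conclusion. The other two claims follow from

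$$\Delta y_n=(\tau AA^\top)^{-1}A\Delta u_n,\qquad(-\Delta x_{n+1}/\tau,\,-Ad_n)\in\partial L(x_n,y_n).\tag{3.12}$$

(ii) By (i), $e_n\to0$. By (3.4), $\Lambda_n$ is bounded above, and by (3.2) so is $\Phi(p_n)$. Thus $\{p_n\}$ is bounded, and $x_n-p_n\to0$.

(iii) The sequence $y_n=(\tau AA^\top)^{-1}Au_n$ is bounded. Inequality (3.4) gives $\limsup\Lambda_n\le\liminf\Lambda_n$, so $\Lambda_n$ has a limit $\tau\bar\Phi$. By (3.2), $\Phi(p_n)\to\bar\Phi$.

Let a subsequence converge to $(\bar x,\bar y)$. By (3.12) and closedness of the graph of $\partial h^*$, this point is critical. Hence $L(\bar x,\bar y)=\Phi(\bar x)$. Along the subsequence, $H(p_n)\to H(\bar x)$, by lower semicontinuity and the inequality $\tau H(p_n)\le\tau H(\bar x)+\langle u_n,p_n-\bar x\rangle$. So $\Phi(\bar x)=\bar\Phi$. □

Our main convergence result follows.

**Theorem 3.2.** *Let Assumptions 2.1, 3.1 and 3.2 hold. Suppose that $\Phi$ is level-bounded or that $\{x_n\}$ is bounded. Suppose also that $\Phi$ or $L$ has the KL property at each of its critical points. Then $\{(x_n,y_n)\}$ converges to a critical point of $L$, and*
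$$\sum_n\|x_{n+1}-x_n\|<\infty,\qquad\sum_n\|y_{n+1}-y_n\|<\infty.$$

*Proof.* A level-bounded $\Phi$ is bounded below, so Theorem 3.1 applies in both cases. Let $\Psi_n$ be $\Phi(p_n)-\bar\Phi$ or $L(x_n,y_n)-\bar\Phi$, according to which function has the KL property. By (3.2) and (3.12), that function has a subgradient of norm at most $C\sqrt{e_n}$ at the corresponding point.

Put $S_m:=\sum_{n>m}\|\Delta x_n\|^2$. If some $S_m$ vanishes, the sequence is eventually constant, so assume $S_m>0$. Letting $N\to\infty$ in (3.4) and using (3.2), we get
$$S_m\le c_1\Psi_m+Ce_m,\qquad c_1:=\tau/\eta'.$$
Thus either $S_m\le2Ce_m$ or $\Psi_m\ge S_m/(2c_1)$. In the second case, for large $m$, the uniform KL inequality and concavity of $\varphi$ give $C\varphi'(S_m/(2c_1))\sqrt{e_m}\ge1$.

Let $\psi(t):=C(\varphi(t/(2c_1))+\sqrt t)$ with $C$ large. This function is concave, and in both cases
$$\psi'(S_m)\sqrt{e_m}\ge1.$$

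Put $m_j=j(2K+1)$, $\sigma_j=S_{m_j+K}$ and $\zeta_j=\sqrt{e_{m_j}}$. For large $j$,

$$\zeta_j^2=\sigma_{j-1}-\sigma_j,\qquad\psi'(\sigma_j)\zeta_j\ge1.\tag{3.13}$$

Concavity gives $\zeta_{j+1}^2\le\zeta_j(\psi(\sigma_j)-\psi(\sigma_{j+1}))$. Hence $2\zeta_{j+1}\le\zeta_j+\psi(\sigma_j)-\psi(\sigma_{j+1})$, and summation yields

$$\sum_{i>j}\zeta_i\le\zeta_j+\psi(\sigma_j).\tag{3.14}$$

The windows defining the $e_{m_j}$ partition all large indices, so $\sum\|\Delta x_n\|<\infty$. By (3.12), $\sum\|\Delta y_n\|<\infty$. The limit is critical by Theorem 3.1(iii). □

**Remark 3.1.** Theorem 3.2 contains [11, Theorem 3.2]. Condition (1.2) implies (P2). The Lyapunov function $\mathcal L(x,y,u,v,w)$ of [11] is $L$ plus multiples of $\|x-u\|^2$, $\|x-v\|^2$ and $\|x-w\|^2$. Its KL inequality, restricted to $u=v=w=x$, is the KL inequality for $L$. The assumption $\inf_xL(x,y)>-\infty$ of [11] is not needed.

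**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let the KL property hold with exponent $\alpha$ at the limit $(\bar x,\bar y)$. Then $\|x_n-\bar x\|+\|y_n-\bar y\|$ is*

*(i) $O(\varrho^n)$ for some $\varrho\in(0,1)$, if $\alpha\le1/2$;*

*(ii) $O(n^{-(1-\alpha)/(2\alpha-1)})$, if $\alpha>1/2$.*

*Proof.* Let $\alpha'=\max\{\alpha,1/2\}$. By (3.13), $\sigma_j^{2\alpha'}\le C(\sigma_{j-1}-\sigma_j)$ for large $j$. If $\alpha'=1/2$, then $\sigma_j$ decays geometrically. Otherwise this recursion gives $\sigma_j=O(j^{-1/(2\alpha-1)})$; see the proof of [2, Theorem 2]. By (3.14) and (3.12), the length of the sequence after the $j$th window is at most $C\sigma_{j-1}^{1-\alpha'}$. □

## 4. Counterexamples and the Critical Stepsize

The counterexamples below exist for every admissible pair $(A,M)$.

**Theorem 4.1.** *Let $A,M,\tau$ satisfy Assumption 3.1(i), let $\theta\ge0$, and let $L_f,L_g\ge0$ with $L_f+L_g>0$. Suppose that one of the following holds:*

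*(i) $\theta\ge1/2$.*

*(ii) $\theta<1/2$ and $\ell\ge\min\{2,4\varepsilon\}$.*

*(iii) $\theta<1/2$, $(1-\theta)^2\kappa\ge3$ and $\ell\ge\varepsilon/((1-\theta)^2\kappa-2)$.*

*(iv) $\kappa=1$, $\theta\le1/20$ and $a\ge(1+4\theta)/(2+2\theta)$.*

*Then there are semialgebraic $f,g,h$ satisfying Assumptions 2.1 and 3.1, with $h$ convex and $\Phi$ level-bounded, for which Algorithm 3.1 has a bounded nonconvergent sequence with $y_0=y_1$.*

*Proof.* Let $\mathbb B$ be a large ball centered at zero. For $|\alpha_1|\le a$, $|\alpha_2|\le b$ and $\rho\ge0$, define
$$\begin{aligned}
\tau f(x)&=\tfrac{\alpha_1}2\|x\|^2+\tfrac{a-\alpha_1}2\operatorname{dist}(x,\mathbb B)^2,\\
\tau g(x)&=\tfrac{\alpha_2}2\|x\|^2+\tfrac{b-\alpha_2}2\operatorname{dist}(x,\mathbb B)^2,\\
h^*(y)&=\tfrac{\tau\rho}2\|A^\top y\|^2,
\end{aligned}$$
and let $h$ be the conjugate of the last function. These data are semialgebraic and have the required Lipschitz constants. Also $F$ grows quadratically and $h\ge0$.

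Choose an eigenvector of $B$ for $\kappa$ in the range of $A^\top$, and consider iterates $x_n,u_n$ on the line it spans. Put $\varsigma=\alpha_1+\alpha_2$. Inside $\mathbb B$, the algorithm is described by $u_n=(1-\varsigma)x_n-x_{n+1}$ and $p_n=\rho u_n$. This is a third-order recurrence for $(x_n)_{n\ge0}$, with characteristic polynomial
$$\mathcal P(z)=(z-1+\varsigma)\big[\kappa(z-1)(z-\theta)+\rho z^2\big]+2z^2-z-\alpha_2z(z-1).$$

It suffices to arrange that all roots lie in the closed unit disc, that at least one lies on the circle, and that those on the circle are simple and different from $1$. All solutions are then bounded, so they lie in $\mathbb B$ after scaling.

Indeed, the condition $y_0=y_1$ defines the plane $x_2-(2-\varsigma)x_1+(1-\varsigma)x_0=0$ of initial values. The convergent solutions form a proper subspace. If this subspace were that plane, $(z-1)(z-1+\varsigma)$ would divide $\mathcal P$. This is impossible, since $1$ is not a root.

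(i) Take $\alpha_1=\alpha_2=0$. The function
$$v\mapsto\kappa v(1-\theta+2\theta v)-v-\tfrac12$$
is nonpositive at $v=1/(2\theta\kappa)$ and positive at $v=2$. Let $v\in[1/(2\theta\kappa),2)$ be a zero, and choose $\omega\in(0,\pi)$ with $1-\cos\omega=v$. By (3.6) with $\beta=\kappa$, the number $G_\theta$ is real and equals $2\theta\kappa v-1\ge0$. Take this value as $\rho$.

Since $\mathcal P(z)=z^2(1-z)(G_\theta-\rho)$ on the circle, $e^{\pm i\omega}$ are roots. The third root is $\kappa\theta/(\kappa+\rho)$. It lies in $(0,1)$, because $\kappa+\rho=\kappa\theta+1/(2v)$.

(ii) and (iii) If $\ell\ge2$, take $\varsigma=2$, replace $h$ by the indicator of a large ball, and start from $y_0=y_1=0$ and a small $x_1\ne0$. Then $y_n=0$ and $x_{n+1}=-x_n$. This settles (ii) for $\theta\le1/4$.

For the other cases take $\rho=0$ and $(\alpha_1,\alpha_2)=-(l/\ell)(a,b)$, with $l\in[0,\ell]$. Put $r=\theta(1+l)$ and write $\mathcal P/\kappa=z^3+c_2z^2+c_1z-r$. For $J:=1-r^2-c_1-rc_2$, expansion gives
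$$\kappa J=1-2r+(1-r)\big(|\alpha_2|-\kappa(1-\theta)l\big).$$

If $J=0$, then $\mathcal P/\kappa=(z-r)(z^2+(c_2+r)z+1)$. We have $\mathcal P(1)=1$ and $\mathcal P(-1)<0$. If also $r<1$, the quadratic factor is positive at $\pm1$, so its roots are nonreal and lie on the unit circle.

At $l=0$ we have $\kappa J=\varepsilon>0$. By continuity, it suffices to find $l\le\ell$ with $r<1$ and $J\le0$. For $r<1$,

$$\kappa J\le\varepsilon-\theta(1+r)l-(\kappa-1)(1-\theta)(1-r)l.\tag{4.1}$$

In case (ii) with $\theta>1/4$, take $l=\varepsilon/\theta\le4\varepsilon$. Then $r=1-\theta$, and (4.1) gives $J\le0$.

In case (iii), put $D=(\kappa-1)(1-\theta)^2\ge2$ and take $l=\varepsilon/(D-1)\le\min\{\ell,\varepsilon\}$. Then $r\le2\theta<1$ and $Dl\le2\varepsilon$. So (4.1) gives
$$\kappa J\le\varepsilon-Dl+\frac{2\varepsilon\theta}{1-\theta}\,l\le\varepsilon-(D-1)l=0.$$

(iv) Take $\rho=\alpha_2=0$ and $\alpha_1=a_*=(1+4\theta)/(2+2\theta)$. Then
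$$\mathcal P(z)=(z+1)\big(z^2-(1+\theta-a_*)z-\theta(1-a_*)\big).$$
Since $(1+\theta-a_*)+\theta(1-a_*)<1$, the quadratic factor has both roots in the open disc. □

Fix $A$, $M/\tau$, $\theta$, $L_f$ and $L_g$, subject to Assumption 3.1(i). Call a stepsize *safe* if the conclusion of Theorem 3.2 holds for all $f,g,h$ and initial points satisfying its hypotheses other than Assumption 3.2. Let $\tau^*$ be the supremum of the safe stepsizes, with $\tau^*=0$ if there are none. Theorems 3.2 and 4.1 give the following.

**Corollary 4.1.** *We have $\tau^*>0$ if and only if $\theta<1/2$. In that case,*
$$\max\Big\{\frac14,\ (1-\theta)^2\kappa-2\Big\}-\frac34\ \le\ \frac{1-2\theta}{\tau^*(L_f+L_g)}\ \le\ (1-\theta)^2\kappa+C_0\sqrt\kappa,$$
*and the middle quantity is always at least $1/4$. If $\kappa=1$, then:*

*(i) $\frac14(1-2\theta)\le\tau^*(L_f+L_g)\le4(1-2\theta)$ for all $\theta<1/2$;*

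*(ii) $\tau^*=2/L_g$ when $L_f=0$ and $\theta\le12/73$;*

*(iii) $\tau^*=(1+4\theta)/((2+2\theta)L_f)$ when $L_g=0$ and $\theta\le1/20$.*

*Proof.* The lower bounds on $\tau^*$ come from Theorem 3.2, and the upper bounds from Theorem 4.1. For the first inequality, use Theorem 4.1(iii) if $(1-\theta)^2\kappa\ge3$. Otherwise the left side is at most $1/4$, and Theorem 4.1(ii) applies. □

**Remark 4.1.** The effect of extrapolation on the critical stepsize depends on the preconditioner. For $\kappa=1$ and $g=0$, a small $\theta>0$ strictly enlarges it. As $\kappa\to\infty$, a fixed $\theta\in(0,1/2)$ multiplies it by a factor tending to $1-\theta^2/(1-\theta)^2<1$.

## References

[1] F. Atenas and M. Solodov, Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity, *arXiv:2611.35197*, 2026.

[2] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.*, **116** (2009), 5–16.

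[3] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-Łojasiewicz inequality, *Math. Oper. Res.*, **35** (2010), 438–457.

[4] J. Bolte, S. Sabach, and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.*, **146** (2014), 459–494.

[5] R.I. Boţ and D.K. Nguyen, The proximal alternating direction method of multipliers in the nonconvex setting: Convergence analysis and rates, *Math. Oper. Res.*, **45** (2020), 682–712.

[6] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.*, **158** (2013), 460–479.

[7] B. Goujaud, A. Dieuleveut, and A. Taylor, Counter-examples in first-order optimization: A constructive approach, *arXiv:2303.10503*, 2023.

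[8] J.H. Guo, X. Wang, and X.T. Xiao, Preconditioned primal-dual gradient methods for nonconvex composite and finite-sum optimization, *arXiv:2309.13416*, 2023.

[9] L. Lessard, B. Recht, and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57–95.

[10] G.Y. Li and T.K. Pong, Global convergence of splitting methods for nonconvex composite optimization, *SIAM J. Optim.*, **25** (2015), 2434–2460.

[11] X.J. Long, J.L. Nie, G.X. Li, and Z.Y. Peng, An accelerated preconditioned primal-dual gradient algorithm for nonconvex composite optimization problems with applications, *J. Comput. Math.*, 2026, doi:10.4208/jcm.2512-m2024-0107.

[12] A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control*, **42** (1997), 819–830.

[13] R.P. O'Shea and M.I. Younis, A frequency-time domain stability criterion for sampled-data systems, *IEEE Trans. Automat. Control*, **12** (1967), 719–724.

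[14] M. Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka-Łojasiewicz framework, *arXiv:2609.28306*, 2026.

[15] A.B. Taylor, J.M. Hendrickx, and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.*, **27** (2017), 1283–1313.

[16] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.*, **38** (2013), 667–681.

[17] M. Yan, A new primal-dual algorithm for minimizing the sum of three functions with a linear operator, *J. Sci. Comput.*, **76** (2018), 1698–1717.

[18] G. Zames and P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6** (1968), 89–108.
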